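# The Price of Symmetrization in Identity Testing of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfer and Watanabe reduce identity testing of $\pi$-reversible Markov chains to the symmetric case through an embedding that preserves the Kazakos contrast. We determine how far such a reduction can be pushed. Let $\pi$ be a distribution on $d\ge3$ states with smallest entry $\pi_\star>0$. Any map from the $\pi$-reversible chains to irreducible symmetric chains on $m$ states distorts the contrast by a factor of at least $1/(m\pi_\star)$, and for $m\ge4d$ the factor $1+4/(m\pi_\star)$ is attainable. For doubly stochastic chains, the least distortion with an unlimited number of states is $\Theta(d)$. Finally, suppose that $d\ge4$ and that the symmetric chain must be simulated exactly, from a trajectory read on a deterministic, at most linear schedule. Then an arbitrarily small multiplicative tolerance in detailed balance, or in the stationary distribution, makes the distortion infinite.

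## 1 Introduction

Goldreich [6] showed that testing identity to a distribution on $d$ symbols reduces to testing uniformity. His reduction loses a constant factor in distance and uses $O(d)$ symbols, however small the reference probabilities are. Wolfer and Watanabe [11] found a Markovian counterpart. Splitting states turns reversible chains with a common rational stationary distribution $\pi=(p_1,\dots,p_d)/\Delta$ into symmetric chains, with no loss of contrast. The new space has $\Delta\ge1/\pi_\star$ states, a number that is unbounded in terms of $d$. We ask whether a better transformation could be as economical as Goldreich's, or apply to more chains.

**Informal problem statement —** We are given a family of transition matrices and a budget of $m$ states. Each member must be sent to an irreducible symmetric matrix, in such a way that contrasts change as little as possible. For use in testing, a trajectory of the image must also be computable from a trajectory of the unknown chain.

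**Related work —** Daskalakis, Dikkala and Gravin [3] introduced identity testing under the contrast (1), which originates with Kazakos [7]. They showed that symmetric chains on $m$ states require $\Omega(m/\varepsilon)$ observations in the worst case. Cherapanamjeri and Bartlett [2] gave a tester using $\tilde O(m/\varepsilon^4)$ observations. Fried and Wolfer [4] obtained $\tilde O(1/(\pi_\star\varepsilon^4))$ for reversible chains, even when the two stationary distributions are only close.

The reduction in [11] yields $\tilde O(\Delta/\varepsilon^4)$, which agrees with [4] when $\min_ip_i$ is bounded. It rests on the Markov embeddings of [10], which also turn rational non-reversible chains into doubly stochastic ones. More recently, Bensimon, Kontorovich and Wolfer [1] studied estimation under the associated Rényi divergence rate. We know of no published lower bound on the size or the distortion of a general symmetrization.

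**Contribution —** For $\pi$-reversible chains with $d\ge3$ and $m\ge4d$, we find the trade-off between size and distortion up to an absolute constant. The lower bound holds for arbitrary maps into irreducible symmetric chains, with no assumption of linearity, continuity or lumpability. It shows that the embedding of [11] has exactly the least possible size when $\min_ip_i=1$. For doubly stochastic chains we find the optimal order of distortion, using exponentially many states for the upper bound.

We then consider exact simulations with a deterministic schedule. For these, the factor $1/\pi_\star$ persists even when the simulation is tailored to the reference, and neither structural assumption of [11] admits a tolerance. These results limit the reduction approach. They are not lower bounds for the testing problem itself.

## 2 Preliminaries

Let $\mathcal X$ be a set of $d\ge2$ states. A vector or matrix is *positive* when all its entries are. For a positive distribution $\pi$, let $\pi_\star=\min_x\pi(x)$, and let $\Pi$ be the matrix whose rows all equal $\pi$. We write
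$$P^{[f]}=(1-f)P+f\Pi .$$

**Families of chains —** A stochastic matrix $P$ is $\pi$-reversible when $\pi(x)P(x,x')=\pi(x')P(x',x)$ for all $x,x'$. We write $\mathcal W_{\rm rev}(\pi)$ and $\mathcal W_{\rm bis}$ for the irreducible $\pi$-reversible and the irreducible doubly stochastic matrices on $\mathcal X$. We write $\mathcal W_{\rm sym}(m)$ for the irreducible symmetric stochastic matrices on $[m]$. A set of states is *closed* when the chain cannot leave it.

**Contrast function —** For stochastic matrices $P,Q$, let $M=M(P,Q)$ have entries $\sqrt{P(x,x')Q(x,x')}$. With $\rho$ the spectral radius, the contrast is
$$K(P,Q)=1-\rho(M). \tag{1}$$
It is continuous in $(P,Q)$. The row deficits of $M$ are
$$h(x)=1-\sum_{x'}M(x,x')=\frac12\sum_{x'}\Big(\sqrt{P(x,x')}-\sqrt{Q(x,x')}\Big)^2 .$$
Part (i) of the following lemma is from [3].

**Lemma 2.1.**

(i) *If $K(P,Q)=0$, then $P$ and $Q$ have a common nonempty closed set on which their rows agree.*

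(ii) *Fix an irreducible $P$ with stationary distribution $\pi$. If $K(P,Q)\to0$, then $Q\to P$ and $K(P,Q)=(1+o(1))\sum_x\pi(x)h(x)$.*

*Proof.* Let $\nu$ be a probability vector with $\nu M=\rho(M)\nu$. Summing coordinates gives $K(P,Q)=\sum_x\nu(x)h(x)$. If this vanishes, the rows agree on the support of $\nu$, which is closed because $\nu M=\nu$. This proves (i).

In (ii), every cluster point of $Q$ equals $P$, by (i). Every cluster point of $\nu$ is then stationary for $P$, so $\nu\to\pi$. ∎

**Symmetric chains —** Let $S,S'$ be symmetric stochastic matrices on $[m]$, possibly reducible. Rayleigh's principle gives
$$K(S,S')=\min_{v\ge0,\ \|v\|_2=1}\mathcal E(v),\qquad \mathcal E(v)=\frac12\sum_{y,y'}\Big(\sqrt{S(y,y')}\,v_y-\sqrt{S'(y,y')}\,v_{y'}\Big)^2. \tag{2}$$
Taking $v$ constant,
$$K(S,S')\le H(S,S')^2:=\frac1{2m}\sum_{y,y'}\Big(\sqrt{S(y,y')}-\sqrt{S'(y,y')}\Big)^2. \tag{3}$$
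Note that $H$ is a metric.

**Affinity of paths —** The affinity of two distributions $\mu,\mu'$ is $\sum\sqrt{\mu\mu'}$. It cannot decrease when the same Markov kernel is applied to both. Let $\mathbb Q,\mathbb Q'$ be path laws of the symmetric chains $S,S'$, with arbitrary initial distributions. The operator norm of a symmetric matrix is its spectral radius, so for every nonempty $B\subseteq[m]$,
$$\sum_{\gamma\in B^t}\sqrt{\mathbb Q(\gamma)\mathbb Q'(\gamma)}\le\sqrt m\;\rho\big(M(S,S')|_{B\times B}\big)^{t-1}. \tag{4}$$

## 3 The symmetrization problem

The reduction of [11] makes four assumptions on the unknown chain and the reference.

- (A.1) Both are irreducible and reversible.
- (A.2) Their stationary distributions coincide.
- (B.1) Their connection graphs coincide.
- (B.2) The stationary distribution is rational.

We begin with the geometric question.

**Definition 3.1.** A *symmetrization* of a family $\mathcal V$ with $m$ states is any map $\Phi:\mathcal V\to\mathcal W_{\rm sym}(m)$. Its *distortion* is the infimum of $b/a$ over all $0<a\le b$ such that
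$$a\,K(P,Q)\le K(\Phi P,\Phi Q)\le b\,K(P,Q)\qquad\text{for all }P,Q\in\mathcal V. \tag{5}$$
It is infinite if no such $a,b$ exist. Let $D(\mathcal V,m)$ be the infimum of the distortion over symmetrizations with at most $m$ states.

The operational question concerns filters, which we allow unlimited memory and randomness.

**Definition 3.2.** A *filter* consists of a schedule $1\le n_1\le n_2\le\cdots$ and maps $Y_t=F_t(X_1^{n_t},Z)$, where the random seed $Z$ is independent of the input. Its *rate* is $r=\limsup_tn_t/t$, which we assume finite. It *simulates* $\Phi$ if, whenever $(X_t)$ follows some $P\in\mathcal V$ from any initial state, $(Y_t)$ is a Markov chain with transition matrix $\Phi P$. The law of $Y_1$ is unrestricted.

The embedding of [11] has distortion $1$ and is simulated at rate $1$.

**Theorem 3.1 (Number of states).** *Let $d\ge3$ and let $\pi$ be positive. For every $m$,*
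$$D(\mathcal W_{\rm rev}(\pi),m)\ge\frac1{m\pi_\star}.$$
*For $m\ge4d$, some symmetrization with at most $m$ states has distortion at most $1+4/(m\pi_\star)$ and is simulated at rate $1$.*

**Theorem 3.2 (Non-reversible chains).** *For every $m$, we have $D(\mathcal W_{\rm bis},m)\ge2d/5$. For $m\ge4d^32^d$, we have $D(\mathcal W_{\rm bis},m)\le6144\,d$.*

A reduction for testing needs less than (5). It may depend on the reference $\overline P$ and on $\varepsilon$, and it only has to ensure, for some $\varepsilon'>0$, that
$$K(P,\overline P)>\varepsilon\ \Longrightarrow\ K(\Phi P,\Phi\overline P)\ge\varepsilon'\qquad\text{for all }P\in\mathcal V. \tag{6}$$
We call $rm/\varepsilon'$ its *price*. This is the order of the trajectory length obtained by combining a schedule $n_t=\lceil rt\rceil$ with a black-box tester that meets the lower bound of [3].

**Theorem 3.3 (Tailored reductions).** *Let $\varepsilon\in(0,1)$, and let $\overline P$ be positive and $\pi$-reversible, with $\max_z\overline P(z,z)<(1-\varepsilon)^2$. Suppose that a symmetrization of $\mathcal W_{\rm rev}(\pi)$ with $m$ states is simulated at rate $r$ and satisfies (6). Then*
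$$\frac{rm}{\varepsilon'}\ \ge\ \max_x\frac{2}{5\,\pi(x)\,(1-\overline P(x,x))}\ \ge\ \frac2{5\pi_\star}.$$
*If $\max_x\pi(x)\le1/2$ and $\varepsilon\le1/4$, the price for the reference $\overline P=I^{[4\varepsilon]}$ is at least $1/(10\pi_\star\varepsilon)$.*

Finally, we relax (A.1) and (A.2) by a tolerance $\delta>0$. Writing $\pi_P$ for the stationary distribution of $P$, set
$$\mathcal V_1=\{P\text{ positive}:\ \pi_P=\pi,\ \ \pi(x)P(x,x')<(1+\delta)\pi(x')P(x',x)\text{ for all }x,x'\},$$
$$\mathcal V_2=\{P\text{ positive and reversible}:\ \|\pi_P/\pi-1\|_\infty<\delta\}.$$
The second tolerance is of the kind allowed in [4].

For $d\ge4$, fix $A\subset\mathcal X$ with $2\le|A|\le d-2$. Choose positive stochastic matrices $U_0\ne U_1$ on $A$ and $V_0\ne V_1$ on $\mathcal X\setminus A$, all in detailed balance with $\pi$. Put $R_i=U_i\oplus V_i$. By Lemma 2.1, $K(R_0,R_1)>0$.

**Theorem 3.4 (No tolerance).** *Let $d\ge4$ and $\delta>0$. Let $\Phi$ be a symmetrization of $\mathcal V_1$ or of $\mathcal V_2$, with any number of states, that is simulated at rate $r$. Then, for every $\eta\in(0,1)$,*
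$$K\big(\Phi R_0^{[\eta]},\Phi R_1^{[\eta]}\big)\le1-(1-\eta)^r .$$
*In particular, $\Phi$ has infinite distortion. For $\varepsilon<K(R_0,R_1)$ and all small $\eta$, every reduction of this kind for the reference $R_0^{[\eta]}$ has price at least $1/(2\eta)$.*

The two chains in Theorem 3.4 satisfy (A.1) and (A.2) exactly. Their contrast is lost because the filter must also work on their neighbours.

*Proof sketch.* An upper bound on the contrast makes $\Phi$ Lipschitz from Fisher length to the metric $H$. Disconnecting a state of mass $\pi_\star$ takes little Fisher length, yet it brings the contrast with the identity matrix down to zero. A symmetric chain needs many states to reproduce this. Breaking a directed cycle has a similar effect, which no number of states can reproduce.

Theorem 3.4 has a different cause. A filter that works on either relaxed family also works on chains that leave a set more easily than they return to it, whereas its output can always retrace its steps. The constructions are in Section 4, and the proofs are completed in Section 6.

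**Remark 3.1.** With $m=\lceil4/\pi_\star\rceil$, the construction for Theorem 3.1 satisfies (6) with $\varepsilon'=\varepsilon/2$. Its price is at most $10/(\pi_\star\varepsilon)$, so the last bound of Theorem 3.3 has the right order. Combined with the tester of [2], it recovers the bound $\tilde O(1/(\pi_\star\varepsilon^4))$ of [4] under (A.1) and (A.2) alone. For $\pi=(k,k,k+1)/(3k+1)$ it uses at most $16$ states, whereas $\Delta=3k+1$.

**Remark 3.2.** Our lower bounds use only positive members of the families and allow rational $\pi$, so (B.1) and (B.2) do not circumvent them. We make no claim about approximate simulation or random schedules. We do not know whether exponential size is needed in Theorem 3.2. For $d\ge4$, Theorem 3.4 shows that no symmetrization of $\mathcal W_{\rm bis}$ with finite distortion can be simulated.

## 4 Symmetrization with bounded distortion

**Reversible chains —** We split states as in [10, 11], round the sizes as in [6], and absorb the rounding error by holding. Simulated holding also appears in [5]. To preserve the contrast, we keep the inserted holds distinguishable from the self-loops of the original chain.

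Let $m\ge4d$ and $k=m-2d$. Set
$$q_x=\max\{2,\lceil k\pi(x)\rceil\},\qquad\theta_x=\frac{k\pi(x)}{q_x}\le1 .$$
Replace each state $x$ by a set $\mathcal S_x$ of $q_x$ states. Since $q_x\le k\pi(x)+2$, there are at most $m$ states in all. For $y\in\mathcal S_x$ and $y'\in\mathcal S_{x'}$, define
$$\Phi P(y,y')=\begin{cases}\theta_xP(x,x')/q_{x'}&\text{if }x\ne x',\\ \theta_xP(x,x)/(q_x-1)&\text{if }x=x'\text{ and }y\ne y',\\ 1-\theta_x&\text{if }y=y'.\end{cases}$$

**Lemma 4.1.** *This map is a symmetrization of $\mathcal W_{\rm rev}(\pi)$, simulated at rate $1$. It satisfies (5) with $b=1$ and $a=(1+4/(m\pi_\star))^{-1}$.*

*Proof.* For $x\ne x'$ the entry equals $k\pi(x)P(x,x')/(q_xq_{x'})$, so $\Phi P$ is symmetric and irreducible.

To simulate it, start anywhere in $\mathcal S_{X_1}$. From $y\in\mathcal S_x$, hold with probability $1-\theta_x$. Otherwise read the next input state $x'$ and move to a uniform element of $\mathcal S_{x'}\setminus\{y\}$. The schedule $n_t=t$ suffices.

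Let $M=M(P,Q)$ and $\Theta=\operatorname{diag}(\theta)$. Summing a row $y\in\mathcal S_x$ of $M(\Phi P,\Phi Q)$ over $\mathcal S_{x'}$ gives the $(x,x')$ entry of $I-\Theta(I-M)$. The powers of these two nonnegative matrices therefore have the same row sums, and their spectral radii agree. Since $\Theta(I-M)$ is self-adjoint for the weights $\pi(x)/\theta_x$,
$$K(\Phi P,\Phi Q)=\min_{v\ne0}\frac{\sum_x\pi(x)\,v_x\,((I-M)v)_x}{\sum_x\pi(x)v_x^2/\theta_x}.$$
The same formula with $\theta\equiv1$ gives $K(P,Q)$. It remains to note that
$$1\le\frac1{\theta_x}\le1+\frac2{k\pi_\star}\le1+\frac4{m\pi_\star}.\qquad∎$$

**Doubly stochastic chains —** We first approximate the contrast using escape rates, each of which depends on only one of the two chains. For nonempty $A\subseteq\mathcal X$, let $\tau_A$ be the number of steps until the chain first leaves $A$. Define
$$e_A(P)=\sup_{t\ge1}\frac1t\min_{x\in A}\mathbb P^P_x(\tau_A\le t)\in[0,1],\qquad h_A=\frac1d\sum_{x\in A}h(x),$$
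$$F(P,Q)=\min_{\emptyset\ne A\subseteq\mathcal X}\big\{h_A+e_A(P)+e_A(Q)\big\}.$$
Here $e_{\mathcal X}=0$, and $e_A(P)>0$ when $A$ is proper and $P$ is irreducible.

**Lemma 4.2.** *For $P,Q\in\mathcal W_{\rm bis}$ and $K=K(P,Q)$,*
$$\frac K{8d}\le F(P,Q)\le16K,$$
*and, for every $A$,*
$$\Big(\sqrt{e_A(P)}-\sqrt{e_A(Q)}\Big)^2\le2d\,h_{\mathcal X}. \tag{7}$$

*Proof.* Regard $M$ as a chain that, at state $x$, is killed with probability $h(x)$. Its probability $(M^t\mathbf 1)(x)$ of surviving $t$ steps is the affinity of the two $t$-step path laws from $x$, as observed in [7]. This probability is at least $1-t\max h\ge1-td\,h_{\mathcal X}$. Hence every event $E$ determined by $t$ steps satisfies
$$\Big(\sqrt{\mathbb P_x^P(E)}-\sqrt{\mathbb P_x^Q(E)}\Big)^2\le2td\,h_{\mathcal X}.$$
Minima and suprema preserve uniform bounds on differences, so (7) follows.

For a set $E$ of finite paths from $x$, none extending another, the Cauchy–Schwarz inequality gives
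$$\mathbb P_x^M(E)^2\le\min\{\mathbb P^P_x(E),\mathbb P^Q_x(E)\}. \tag{8}$$

*Lower bound on $F$.* Assume $K>0$, and let $\Gamma=\sum_{t\ge0}M^t$. Decomposing at the first visit to $z$, and using $M^t(z,z)\le\rho(M)^t$, we get
$$\Gamma(x,z)\le\Gamma(z,z)\le1/K .$$
It suffices to consider a set $A$ with $h_A<K/(4d)$. Start at any $x\in A$. The probability of being killed at a state of $A$ is $\sum_{z\in A}\Gamma(x,z)h(z)<1/4$. For $t=\lfloor4d/K\rfloor$, the probability of surviving $t$ steps is at most
$$\frac{(\Gamma\mathbf 1)(x)}{t+1}\le\frac d{K(t+1)}\le\frac14 .$$
So the killed chain leaves $A$ alive within $t$ steps with probability at least $1/2$. By (8), both $e_A(P)$ and $e_A(Q)$ are at least $1/(4t)\ge K/(16d)$.

*Upper bound on $F$.* As in the proof of Cheeger's inequality, we take a level set of an eigenvector. Choose $u\ge0$ with $Mu=\rho(M)u$ and $\max u=u(x_0)=1$. Let $A=\{u>1/2\}$. The column sums of $M$ are at most $1$, so
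$$Kd\ge K\|u\|_2^2\ge\|u\|_2^2-\frac12\sum_{x,x'}M(x,x')\big(u(x)^2+u(x')^2\big)\ge\frac12\sum_xh(x)u(x)^2 .$$
Thus $h_A\le8K$.

Let $s_t$ be the probability that the killed chain from $x_0$ stays alive in $A$ for $t$ steps. Decomposing at the first exit from $A$,
$$1-tK\le(M^tu)(x_0)\le s_t+\tfrac12(1-s_t).$$
Hence $s_t\ge1-2tK$. By (8), $\mathbb P^P_{x_0}(\tau_A\le t)\le1-s_t^2\le4tK$, and likewise for $Q$. Therefore $e_A(P),e_A(Q)\le4K$. ∎

We now realize $F$ as a contrast between symmetric chains. Put $n=2d^2$ and $N=d2^dn$. Take a *hub* $\mathcal Y_{\mathcal X}$ of $N$ states, and a block $\mathcal Y_A$ of $n$ states for every proper nonempty $A$. The total is at most $2N=4d^32^d$.

In the hub and in each block, fix $d^2$ edge-disjoint perfect matchings indexed by $\mathcal X^2$, for instance by cyclic shifts between two halves. Define $\Psi P$ by the following symmetric weights.

1. In each $\mathcal Y_A$, including the hub, the edges of the matching $(x,x')$ have weight $P(x,x')/(2d)$ if $x\in A$, and weight $0$ otherwise.
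2. For proper $A$, each state of $\mathcal Y_A$ is joined to each hub state by a *link* of weight $e_A(P)/(4N)$.
3. Loops carry the remaining mass.

At any state, the matchings have total weight at most $1/2$, and this total does not depend on $P$. The links have total weight at most $1/4$, so the loop has weight at least $1/4$. The links make $\Psi P$ irreducible.

**Lemma 4.3.** *For $P,Q\in\mathcal W_{\rm bis}$ and $F=F(P,Q)$, we have $F/32\le K(\Psi P,\Psi Q)\le3F/2$.*

*Proof.* Write $\bar e_A=e_A(P)+e_A(Q)$. In (2), an edge $\{y,y'\}$ with $y\ne y'$ and weights $s,s'$ contributes
$$\tfrac12(s+s')(v_y^2+v_{y'}^2)-2\sqrt{ss'}\,v_yv_{y'} .$$
For $v\ge0$, this is at least $\frac12(\sqrt s-\sqrt{s'})^2(v_y^2+v_{y'}^2)$. It is also at least $\frac12(s+s')(v_y-v_{y'})^2$.

*Lower bound.* Let $v\ge0$ be a unit vector, and put
$$W_A=\sum_{y\in\mathcal Y_A}v_y^2,\qquad L_A=\frac1N\sum_{y\in\mathcal Y_A,\ y'\in\mathcal Y_{\mathcal X}}(v_y-v_{y'})^2 .$$
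Using the first estimate on matchings and the second on links,
$$\mathcal E(v)\ge\frac12\sum_Ah_AW_A+\frac18\sum_{A\ne\mathcal X}\bar e_AL_A .$$
For proper $A$, we have $W_A\le2L_A+(2n/N)W_{\mathcal X}$. Moreover, either $h_A\ge F/2$ or $\bar e_A\ge F/2$. In both cases,
$$FW_A\le2h_AW_A+4\bar e_AL_A+(2n/N)FW_{\mathcal X}.$$
Sum over proper $A$ and add $FW_{\mathcal X}$. Since $2^d\cdot2n/N\le1$ and $F\le h_{\mathcal X}$, we obtain $F\le32\,\mathcal E(v)$.

*Upper bound.* For proper $A$, let $v$ be the normalized indicator of $\mathcal Y_A$. Matchings contribute $h_A/2$ and links contribute $\bar e_A/8$. Loops contribute at most $\bar e_A/8$, because $(\sqrt s-\sqrt{s'})^2\le|s-s'|$. Thus $K(\Psi P,\Psi Q)\le(h_A+\bar e_A)/2$.

For $A=\mathcal X$, let $v$ be constant on the whole space, so that $v_y^2\le1/N$. Matchings contribute at most $h_{\mathcal X}/2$. By (7), links contribute at most
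$$\frac1N\cdot2^dnN\cdot\frac{2d\,h_{\mathcal X}}{4N}=\frac{h_{\mathcal X}}2 .$$
At a given state, let $\alpha,\alpha'\ge1/4$ be the two loop weights and let $s_j,s_j'$ be the link weights. By the Cauchy–Schwarz inequality and $\sum_j(\sqrt{s_j}+\sqrt{s'_j})^2\le1$,
$$(\sqrt\alpha-\sqrt{\alpha'})^2\le(\alpha-\alpha')^2=\Big(\sum_j(s_j-s_j')\Big)^2\le\sum_j\Big(\sqrt{s_j}-\sqrt{s_j'}\Big)^2 .$$
So loops contribute no more than links, and $K(\Psi P,\Psi Q)\le3h_{\mathcal X}/2$. ∎

## 5 Contrast contraction

Call a symmetrization *$b$-contracting* if, for all positive $P,Q$ in its domain,
$$K(\Phi P,\Phi Q)\le-b\log\big(1-K(P,Q)\big).$$
The upper inequality in (5) implies this property. So does the existence of a filter.

**Lemma 5.1.** *A symmetrization simulated at rate $r$ is $r$-contracting.*

*Proof.* Start both inputs at the same state $x$. Since $M=M(P,Q)$ has a positive Perron vector, the two laws of $X_1^{n_t}$ have affinity $(M^{n_t-1}\mathbf 1)(x)\ge c\,\rho(M)^{n_t}$, with $c>0$ independent of $t$. The two laws of $Y_1^t$ have at least this affinity. Apply (4) with $B=[m]$, take $t$-th roots and let $t\to\infty$. This gives $1-K(\Phi P,\Phi Q)\ge(1-K(P,Q))^r$, which implies the claim. ∎

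Let $P_0,P_1$ be stochastic matrices for which $\pi$ is stationary, with $P_1$ positive. Put $P_s=(1-s)P_0+sP_1$, and define
$$g(s)=\sum_{x,x'}\pi(x)\frac{(P_1(x,x')-P_0(x,x'))^2}{P_s(x,x')},\qquad\ell(s_0,s_1)=\int_{s_0}^{s_1}\sqrt{g(s)/8}\;ds .$$
Up to normalization, $\ell$ is length in the Fisher metric of Nagaoka [9].

Let $\omega=\frac12\sum_{x,x'}\pi(x)|P_1(x,x')-P_0(x,x')|$. On increasing entries $P_s\ge s|P_1-P_0|$, and on decreasing entries $P_s\ge(1-s)|P_1-P_0|$. Hence $g(s)\le\omega/(s(1-s))$. Since $\int_0^1(s(1-s))^{-1/2}ds<\sqrt{10}$,
$$\ell(0,1)^2\le\tfrac54\,\omega . \tag{9}$$

**Lemma 5.2.** *Let $\Phi$ be $b$-contracting. If $P_s$ is positive and lies in the domain of $\Phi$ for all $s\in[s_0,s_1]$, then*
$$H(\Phi P_{s_0},\Phi P_{s_1})\le\sqrt b\;\ell(s_0,s_1).$$

*Proof.* Fix $s$ and let $u\to s$. By Lemma 2.1(ii) and a Taylor expansion,
$$K(P_s,P_u)=\big(g(s)/8+o(1)\big)(u-s)^2 .$$
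In particular, $K(\Phi P_s,\Phi P_u)\to0$. Since $\Phi P_s$ is irreducible, Lemma 2.1(ii) also applies to the images, and gives
$$K(\Phi P_s,\Phi P_u)=(1+o(1))\,H(\Phi P_s,\Phi P_u)^2 .$$
By the triangle inequality, the function $\varphi(u)=H(\Phi P_{s_0},\Phi P_u)$ satisfies
$$\limsup_{u\to s}\frac{|\varphi(u)-\varphi(s)|}{|u-s|}\le\sqrt{b\,g(s)/8}$$
at every $s$. Thus $\varphi$ is continuous, and its Dini derivatives are bounded by a continuous function. Integrating proves the claim. ∎

The next lemma brings in the number of states.

**Lemma 5.3.** *Let $\Phi$ be a $b$-contracting symmetrization of $\mathcal W_{\rm rev}(\pi)$ with $m$ states, and let $T$ be a cluster point of $\Phi I^{[f]}$ as $f\downarrow0$. Let $P_0,P_1$ be $\pi$-reversible, where $P_0$ has an absorbing state and $P_1$ is positive. Then, for $s\in(0,1]$, the number $\kappa=K(T,\Phi P_s)$ satisfies*
$$\kappa(2-\kappa)\le m\,b\,\ell(0,s)^2 .$$

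*Proof.* Choose a sequence $f\downarrow0$ along which $\Phi I^{[f]}\to T$ and $\Phi P_f$ converges to some $S_0$. Because of the absorbing state, $K(I^{[f]},P_f)\to K(I,P_0)=0$. Hence $K(T,S_0)=0$. Put $S=\Phi P_s$. By Lemma 5.2, $H(S_0,S)^2\le b\,\ell(0,s)^2$, so it suffices to prove that $\kappa(2-\kappa)\le mH(S_0,S)^2$.

By Lemma 2.1(i), $T$ and $S_0$ agree on a common nonempty closed set $B$. The normalized indicator of $B$ in Rayleigh's principle gives
$$\kappa\le\frac1{|B|}\sum_{y\in B}\Big(1-\sum_{y'}\sqrt{S_0(y,y')S(y,y')}\Big)\le\frac m{|B|}H(S_0,S)^2 .$$
This is enough if $|B|\ge2$.

If $B=\{y\}$, the first inequality reads $1-\kappa\ge\sqrt{S(y,y)}$, so $\kappa(2-\kappa)\le1-S(y,y)$. Row $y$ and column $y$ of $S_0$ both vanish off the diagonal. Those entries alone contribute $1-S(y,y)$ to $mH(S_0,S)^2$. ∎

## 6 Proofs of the theorems

### 6.1 Proof of Theorem 3.1

The upper bound is Lemma 4.1. For the lower bound, let $\Phi$ have $m$ states and satisfy (5). Choose $x_0$ with $\pi(x_0)=\pi_\star$. Let $P_0$ make $x_0$ absorbing, with
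$$P_0(x,x')=\frac{\pi(x')}{1-\pi_\star}\qquad\text{for }x,x'\ne x_0,$$
and let $P_1=\Pi$. Both matrices are $\pi$-reversible.

The transitions between $x_0$ and the other states contribute $2\pi_\star(1-\pi_\star)/s$ to $g(s)$. The remaining entries contribute $O(1)$ as $s\downarrow0$. Therefore
$$\ell(0,s)^2=(1+o(1))\,\pi_\star(1-\pi_\star)\,s .$$

Since $d\ge3$, we have $P_0(z,z)<1$ for every $z\ne x_0$. For small $s$, the largest diagonal entry of $P_s$ is thus $P_s(x_0,x_0)=1-s(1-\pi_\star)$, and
$$K(I,P_s)=1-\max_z\sqrt{P_s(z,z)}=(1+o(1))\,\frac{(1-\pi_\star)s}2 .$$

Take $T$ and $\kappa$ as in Lemma 5.3. Passing to the limit in (5) gives $aK(I,P_s)\le\kappa\le bK(I,P_s)$. In particular $\kappa\to0$, and the lemma yields
$$a(1-\pi_\star)s\le(1+o(1))\,m\,b\,\pi_\star(1-\pi_\star)s .$$
Letting $s\downarrow0$, we obtain $b/a\ge1/(m\pi_\star)$. ∎

### 6.2 Proof of Theorem 3.2

By Lemmas 4.2 and 4.3, $\Psi$ satisfies (5) with $a=1/(256d)$ and $b=24$. This proves the upper bound.

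For the lower bound, let $\Phi$ satisfy (5), and let $\pi$ be uniform. Let $C$ be the cyclic shift on $\mathcal X$, and obtain $C'$ by exchanging two of its rows. The matrix $M(C,C')$ is a directed cycle with two edges deleted. It is nilpotent, so $K(C,C')=1$.

The segment from $C^{[f]}$ to $C'^{[f]}$ consists of positive doubly stochastic matrices and has $\omega\le2/d$. By (3), Lemma 5.2 and (9),
$$a\,K\big(C^{[f]},C'^{[f]}\big)\le H\big(\Phi C^{[f]},\Phi C'^{[f]}\big)^2\le\frac{5b}{2d}.$$
Letting $f\downarrow0$ gives $b/a\ge2d/5$. ∎

### 6.3 Proof of Theorem 3.3

By Lemma 5.1, $\Phi$ is $r$-contracting. The condition on the diagonal says that $K(I,\overline P)>\varepsilon$. Thus (6) applies to $I^{[f]}$ for small $f$, and $K(T,\Phi\overline P)\ge\varepsilon'$ for $T$ as in Lemma 5.3.

Fix $x$ and let $P_1=\overline P$. Obtain $P_0$ by replacing all transitions between $x$ and the other states, in both directions, with holds. Then $P_0$ is $\pi$-reversible, $x$ is absorbing, and $\omega=2\pi(x)(1-\overline P(x,x))$. Lemma 5.3 at $s=1$ and (9) give
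$$\varepsilon'\le\kappa\le\kappa(2-\kappa)\le\tfrac52\,m\,r\,\pi(x)\big(1-\overline P(x,x)\big).$$
This is the first claim.

For $\overline P=I^{[4\varepsilon]}$, we have $1-\overline P(z,z)=4\varepsilon(1-\pi(z))\in[2\varepsilon,4\varepsilon]$ for every $z$. The condition on the diagonal therefore holds, and a state of mass $\pi_\star$ gives the second claim. ∎

### 6.4 Proof of Theorem 3.4

Fix $x\in A$ and start every input at $x$. For any stochastic matrix $P$, let $\mathbb Q^P(\gamma)$ be the probability that the output begins with the word $\gamma$. This is a polynomial in the entries of $P$ with nonnegative coefficients. Algebraic constraints of this kind are familiar from the exact simulation of coins [8].

**Extension of the filter.** In the case of $\mathcal V_1$, let $\mathcal C$ consist of all positive matrices with stationary distribution $\pi$. In the case of $\mathcal V_2$, let $\mathcal C$ consist of all positive reversible matrices. In either case, the edge measures $\operatorname{diag}(\pi_P)P$ parametrize $\mathcal C$ rationally by a convex open subset of an affine space. The domain of $\Phi$ corresponds to a nonempty open part of that set.

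Whether $\mathbb Q^P(\gamma)>0$ does not depend on the positive matrix $P$. By irreducibility, each $y\in[m]$ ends some word $\gamma_y$ of positive probability. The formula
$$S^P(y,y')=\mathbb Q^P(\gamma_yy')/\mathbb Q^P(\gamma_y)$$
therefore defines a stochastic matrix for every $P\in\mathcal C$, and it extends $\Phi$. The identities
$$S^P(y,y')=S^P(y',y),\qquad\mathbb Q^P(\gamma yy')=\mathbb Q^P(\gamma y)\,S^P(y,y')$$
are rational in the parameters and hold on a nonempty open set. Hence they hold on all of $\mathcal C$.

Taking cluster points of $S^P$, we conclude that *for every $P$ in the closure of $\mathcal C$, the output is a Markov chain with a symmetric, possibly reducible, transition matrix.*

**A one-way perturbation.** Choose distinct $z,z'\notin A$. For $i\in\{0,1\}$ and $0\le f\le1/2$, put
$$P_{f,i}=(1-f)(U_i\oplus I)+fG,$$
where $G$ is defined as follows.

- For $\mathcal V_1$, the matrix $G$ moves along the cycle $x\to z\to z'\to x$ with respective probabilities $\pi_\star/\pi(x)$, $\pi_\star/\pi(z)$ and $\pi_\star/\pi(z')$, and otherwise holds. Then $\pi$ is stationary for $P_{f,i}$.
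- For $\mathcal V_2$, the matrix $G$ sends every state to $z$. Replace its rows by a positive distribution $\mu$ proportional to $\pi$ on $A$. For $f>0$ this turns $P_{f,i}$ into a positive $\mu$-reversible matrix, and we may let $\mu$ tend to the point mass at $z$.

In both cases $P_{f,i}$ lies in the closure of $\mathcal C$. Also, no state outside $A$ has both a $G$-edge from $A$ and a $G$-edge into $A$. Consequently, over any fixed number of steps,
$$\mathbb P(\text{the input leaves }A\text{ and returns to it})=O(f^3). \tag{10}$$

Let $\mathbb Q_{f,i}$ be the output law under $P_{f,i}$, and let $S_{f,i}$ be a symmetric transition matrix for it. Pass to a sequence $f\downarrow0$ along which $S_{f,i}\to S_i$ for both $i$. Then $\mathbb Q_{0,i}$ is Markov with matrix $S_i$.

Since $U_0$ and $U_1$ are positive, $\mathbb Q_{0,0}$ and $\mathbb Q_{0,1}$ give positive probability to the same words. Let $B$ be the set of letters occurring in these words. It is closed for both $S_0$ and $S_1$.

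**Claim.** *The matrices $S_0$ and $S_1$ agree on a common nonempty closed subset of $B$.*

Consider the deterministic input $\xi^*$ consisting of $n_1$ copies of $x$, followed by $z,z,\dots$. On this input, $Y_1\in B$ almost surely. Under $P_{f,i}$, the first $n$ letters of $\xi^*$ have probability at least $cf(1-f)^n$, with $c>0$ independent of $f$, $i$ and $n$. We distinguish two cases.

**First case: on input $\xi^*$, the output almost surely stays in $B$.** Both laws of $Y_1^t$ dominate $cf(1-f)^{n_t}$ times one and the same distribution on $B^t$. By (4),
$$\rho\big(M(S_{f,0},S_{f,1})|_{B\times B}\big)\ge(1-f)^r .$$
Letting $f\downarrow0$ shows that the restrictions of $S_0$ and $S_1$ to $B$ have contrast zero. The claim follows from Lemma 2.1(i).

**Second case: on input $\xi^*$, the output leaves $B$ with positive probability.** Choose a word $\gamma=(y_1,\dots,y_k)$ with $y_1\in B$ and $y_k\notin B$ that has positive probability on $\xi^*$. Then $\mathbb Q_{f,i}(\gamma)\ge c'f$ for some $c'>0$.

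Let $E$ be the event that the output begins with the round trip $(y_1,\dots,y_k,\dots,y_1)$, of length $t_0=2k-1$. By symmetry of $S_{f,i}$,
$$\mathbb Q_{f,i}(E)\ge\mathbb Q_{f,i}(\gamma)^2\ge c'^2f^2 .$$
Put $J=n_{t_0}$, so that $E$ is determined by $X_1^J$ and the seed. On a prefix that stays in $A$, the event $E$ has probability zero, because $y_k\notin B$. Together with (10), this gives
$$\mathbb P(X_J\in A\mid E)=O(f). \tag{11}$$
Thus, given $E$, the output has returned to $B$ while the input is very likely still outside $A$.

Let $\Xi$ be the finite set of prefixes $\xi\in\mathcal X^J$ that end outside $A$ and on which $E$ has positive probability. For $\xi\in\Xi$, continue the input by repeating its last letter forever. Let $\nu_\xi$ be the resulting law of $(Y_t)_{t\ge t_0}$, conditioned on $E$. This law depends on neither $f$ nor $i$.

Pass to a further subsequence along which, under $P_{f,i}$, the probabilities $\mathbb P(X_1^J=\xi\mid E)$ converge to numbers $\alpha_i(\xi)$. By (11), these sum to one over $\Xi$. Given $X_1^J=\xi$ and $E$, the input repeats its last letter for any fixed number of steps with probability $1-O(f)$. Given $E$ alone, the output continues as an $S_{f,i}$-chain from $y_1$. Taking limits of finite-dimensional distributions, we find that the law of the $S_i$-chain started at $y_1$ is
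$$\sum_{\xi\in\Xi}\alpha_i(\xi)\,\nu_\xi .$$

Corresponding entries of $P_{f,0}$ and $P_{f,1}$ are within a constant factor of each other, uniformly in $f$. Therefore $\alpha_0$ and $\alpha_1$ have the same support, and the two laws on infinite paths are mutually absolutely continuous.

Every communicating class of a symmetric chain is closed. By the ergodic theorem, an infinite path from $y_1$ almost surely determines the class of $y_1$ and the transition probabilities on it. So $S_0$ and $S_1$ have the same class at $y_1$ and agree there. This class lies in $B$, which proves the claim.

**Conclusion.** Choose a word that ends in the common closed set and has positive probability under $\mathbb Q_{0,0}$, hence also under $\mathbb Q_{0,1}$. After this word the two outputs evolve identically. Their laws on $[m]^t$ therefore have affinity at least some $c''>0$, for all $t$.

Started at $x$, the chains $R_i$ and $P_{0,i}$ have the same law. Since $R_i^{[\eta]}\ge(1-\eta)R_i$ entrywise, the law of $Y_1^t$ under $R_i^{[\eta]}$ dominates $(1-\eta)^{n_t}$ times its law under $P_{0,i}$. The outputs under $R_0^{[\eta]}$ and $R_1^{[\eta]}$ thus have affinity at least $c''(1-\eta)^{n_t}$. By (4),
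$$1-K\big(\Phi R_0^{[\eta]},\Phi R_1^{[\eta]}\big)\ge(1-\eta)^r .$$

As $\eta\downarrow0$, we have $K(R_0^{[\eta]},R_1^{[\eta]})\to K(R_0,R_1)>0$, so (5) fails for every $a>0$. Finally, let $\varepsilon<K(R_0,R_1)$, and let $\eta\le1/2$ be small enough that $K(R_0^{[\eta]},R_1^{[\eta]})>\varepsilon$. Then (6) forces $\varepsilon'\le1-(1-\eta)^r\le2r\eta$, so the price is at least $1/(2\eta)$. ∎
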